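# Testing Log-Submodular Distributions with an Evaluation Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Gatmiry, Aliakbarpour and Jegelka showed that testing log-submodularity of a distribution over the $N=2^n$ subsets of a ground set requires $\Omega(\sqrt N/\epsilon^2)$ samples. Submodularity of a bounded function can be tested with constantly many queries, and they attributed the gap to the access model. We show that the problem remains exponentially hard when the tester can also query exact probabilities. For $N^{-1/60}\le\epsilon\le1/4$ and any sample budget between $\lceil 4/\epsilon\rceil$ and $N^{0.078}$, the optimal number of queries is
$$\Theta\left(\frac{\phi^n}{\epsilon\sqrt n}\right),\qquad \phi=\frac{1+\sqrt5}{2}.$$
Here $\phi^n=N^{0.694\ldots}$. When samples and queries are counted together and $\epsilon$ is fixed, $N^{0.331}$ oracle calls are necessary and $\tilde O(N^{0.436})$ suffice. An exponential lower bound also holds for distributions with full support.

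## 1 Introduction

Log-submodular distributions model repulsion: the more items a random set already contains, the lower the odds of adding another. The class includes determinantal point processes (DPPs) and strongly Rayleigh measures. In their study of DPP testing, Gatmiry, Aliakbarpour and Jegelka [5] proved that every subclass containing the uniform distribution requires $\Omega(\sqrt N/\epsilon^2)$ samples to test. They contrasted this with the constant-query submodularity tester of Blais and Bommireddi [1], and read the contrast as a gap between sampling and evaluation.

Their hard instances support this reading. These are random perturbations of the uniform distribution, and one evaluation of the probability mass function exposes them. Such evaluations are often available, for example when the distribution is a trained model with a tractable likelihood. This leads to the question: *How much does an evaluation oracle reduce the cost of testing log-submodularity?*

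We show that the cost remains exponential. The obstruction is a pair of distant nested sets $a\subset b$ that both carry mass while the sets between them do not. A distribution can be far from log-submodular because of many such pairs, although a sample reveals almost nothing about its partner. Searching for the partner of a $k$-set among its supersets of size $n-k$ takes $\binom{n-k}{k}$ queries, and maximizing over $k$ produces the golden ratio. An entropy inequality on the hypercube then shows that no other obstruction is harder to find.

Our contributions are the following.

- We prove a trade-off between samples and evaluation queries for adaptive testers with two-sided error. With at most $N^{0.078}$ samples, $\Omega(\phi^n/(\epsilon\sqrt n))$ queries are required.
- We match this bound up to a constant factor, with a one-sided tester that uses $O(1/\epsilon)$ samples.
- We show that the total number of oracle calls can be brought polynomially below $\sqrt N$, but not below $N^{0.331}$. It remains exponential under a promise of full support.

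## 2 Related work

**Distribution testing with queries.** We use the dual access model of Canonne and Rubinfeld [3], in which uniformity, identity and closeness are testable with a number of calls independent of the domain size. The lower bound of [5] concerns samples alone. We know of no earlier bounds for log-submodularity in the dual model.

**Testing submodularity.** For $[0,1]$-valued functions and $\ell_p$-distance under the uniform measure, constantly many queries suffice [1]. In Hamming distance, Seshadhri and Vondrák [12] gave a tester with $2^{O(\sqrt n\log n)}$ queries, and Palit and Yoshida [9] recently proved a lower bound of $2^{\Omega(\sqrt n)}$. Our lower bounds are $2^{\Omega(n)}$, so the distributional problem is harder than both.

**Hidden comparable pairs.** The closest lower-bound technique is due to Halevy and Kushilevitz [6], who proved that distribution-free monotonicity testing on the hypercube requires exponentially many queries. We borrow their idea of hiding comparable pairs on opposite sides of the middle level. Induced matchings were used in monotonicity testing by Fischer et al. [4]. Our analysis must also withstand exact probability queries and lose only a constant factor.

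**Entropy on the hypercube.** Ollivier and Villani [8] showed that two distant subsets of the cube have many midpoints. Building on Léonard [7], Samson [11] proved displacement convexity of entropy along Schrödinger bridges on the cube. Lemma 5 is a directed form of that inequality, for which we include a direct proof. Our second tester also uses degree peeling in the manner of Parnas and Ron [10], and a probabilistic form of the counting behind Bollobás's set-pair inequality [2].

## 3 Notation and definitions

Lowercase letters $a,b,x,y$ denote subsets of $[n]$, and $N=2^n$. We assume throughout that $n$ is sufficiently large. As in [5], $\ell_1(p,q)=\frac12\sum_x|p(x)-q(x)|$.

**Log-submodularity.** A distribution $q$ is *log-submodular* if
$$q(x)q(y)\ge q(x\cap y)\,q(x\cup y)\qquad\text{for all }x,y. \tag{1}$$
Zero probabilities are allowed, as they must be for the class to contain all DPPs.

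A *pair* $(a,b)$ always satisfies $a\subsetneq b$. Its interval is $[a,b]=\{x:a\subseteq x\subseteq b\}$. Its *splits* are the $2^{|b\setminus a|}$ tuples $(x,y)$ with $x\cap y=a$ and $x\cup y=b$. The pair is *sound* if (1) holds for all $x,y\in[a,b]$. It is *bad* if at least a $10^{-3}$ fraction of its splits violate (1). A *cover* of a collection of pairs is a family containing an endpoint of each of them.

**Testing.** A tester may draw independent *samples* from $q$, and may make adaptive *queries* $x\mapsto q(x)$. An $\epsilon$-tester accepts every log-submodular $q$, and rejects every $q$ at distance at least $\epsilon$ from all log-submodular distributions, each with probability at least $2/3$.

**Binomial coefficients.** Let $h$ be the binary entropy in bits, and put $\kappa(\alpha)=(1-\alpha)h(\alpha/(1-\alpha))$. For $k/n$ in a compact subinterval of $(0,1/2)$, Stirling's formula gives
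$$\binom{n-k}{k}=\Theta(n^{-1/2})\,N^{\kappa(k/n)}.$$
Since $\kappa'(\alpha)=\log_2\frac{(1-2\alpha)^2}{\alpha(1-\alpha)}$, the maximum of $\kappa$ is attained at $\alpha^*=(5-\sqrt5)/10$, and it equals $\log_2\phi$. Hence
$$\Phi_n:=\max_k\binom{n-k}{k}=\Theta(\phi^n/\sqrt n).$$
We use the following rounded values.

| $\alpha$ | $\kappa(\alpha)$ | $(h(\alpha)-\kappa(\alpha))/2$ |
|---|---|---|
| $\alpha^*$ | 0.69424 | 0.07812 |
| 0.39 | 0.57537 | 0.19472 |
| 0.459 | 0.33204 | 0.33155 |

## 4 Main results

**Upper bound.** Our first tester needs very few samples.

**Theorem 1 (Upper bound).** *For $N^{-1/60}\le\epsilon\le1/4$, there is an $\epsilon$-tester that uses $\lceil4/\epsilon\rceil$ samples and $O(\phi^n/(\epsilon\sqrt n))$ queries. It never rejects a log-submodular distribution, and its queries depend only on its samples and random bits.*

**Lower bound.** Our main result is that this query count is optimal, even if we allow adaptivity, two-sided error and exponentially more samples.

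**Theorem 2 (Lower bound).** *For $N^{-1/60}\le\epsilon\le1/4$, every $\epsilon$-tester that uses at most $N^{0.078}$ samples makes $\Omega(\phi^n/(\epsilon\sqrt n))$ queries.*

Theorem 2 is one point on a trade-off curve, given in Theorem 5. Another point on that curve bounds the total cost.

**Theorem 3.** *Fix $\epsilon\in(0,1/4]$. Every $\epsilon$-tester uses at least $N^{0.331}$ samples and queries in total. Some $\epsilon$-tester uses $\tilde O(N^{0.436})$ in total.*

Our hard distributions have sparse support. An exact oracle for a strictly positive distribution may be more informative, since tiny probabilities can point toward large ones. The complexity is still exponential.

**Theorem 4.** *Fix $\epsilon\in(0,1/5]$. Under the promise that $q(x)>0$ for every $x$, an $\epsilon$-tester still needs at least $N^{0.19}$ samples and queries in total.*

## 5 An Algorithm for Testing Log-Submodularity

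The tester searches for each pair from the endpoint closer to the middle level. To *probe* a pair is to check (1) on $2000$ independent uniform splits. Probing a bad pair finds a violation with probability at least $1-e^{-2}$.

**Algorithm 1.** Draw $\lceil4/\epsilon\rceil$ samples. For each sample $x$:

1. If $|x|\le2n/3$, query all of $[\emptyset,x]$ and check (1) there. If $|x|\ge n/3$, do the same on $[x,[n]]$.
2. If $|x|<n/3$, probe every pair $(x,b)$ with $n-|b|\le|x|$. If $|x|>2n/3$, probe every pair $(a,x)$ with $|a|\le n-|x|$.

Reject if a violation is found, and accept otherwise.

The analysis uses two lemmas. The first repairs a distribution by conditioning.

**Lemma 1.** *If $q(V)>0$ and every pair within the family $V$ is sound, then $q$ is within distance $1-q(V)$ of a log-submodular distribution.*

*Proof.* Let $C$ be the union of the intervals $[a,b]$ over $a\subseteq b$ in $V$. Suppose that $x\cap y$ and $x\cup y$ lie in $C$. Then some $a,b\in V$ satisfy $a\subseteq x\cap y$ and $x\cup y\subseteq b$. Hence $x,y\in C$, and (1) holds for them. It follows that $q$ conditioned on $C$ is log-submodular. Its distance from $q$ is $1-q(C)\le1-q(V)$. ∎

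The second lemma says that distant pairs either have a light cover or include bad pairs. It is proved in Appendix A.

**Lemma 2.** *Let $r\ge n/8$ and $w\ge2e^{-r^2/(8n)}$. Let $L,U\subseteq\operatorname{supp}(q)$ satisfy $|b|-|a|\ge r$ for all $a\in L$ and $b\in U$. Suppose every cover of the pairs in $L\times U$ has mass at least $2w$. Then there is a measure $\pi'$ on the bad pairs in $L\times U$ such that:*

1. *its total mass lies in $[10^{-3},1]$;*
2. *both marginals are pointwise at most $q/w$;*
3. *$\pi'(a,b)\le C_0\,2^{n-r}q(a)q(b)/w^2$, where $C_0=6000^3$.*

### 5.1 Correctness of the Testing Algorithm

*Proof of Theorem 1.* Step 1 makes $O(2^{2n/3})$ queries per sample. For step 2, let $k=\min(|x|,n-|x|)$. The number of probes is $\sum_{l\le k}\binom{n-k}{l}$. If $k\le0.31n$, each term is at most $31/38$ times the next, so the sum is $O(\Phi_n)$. Otherwise the sum is at most $2^{0.69n}=O(\Phi_n)$. This proves the query bound. The algorithm rejects only on seeing a violation, so its error is one-sided.

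Now let $q$ be $\epsilon$-far. Call $x$ *exposed* if step 1 at $x$ finds a violation, or if step 2 at $x$ probes a bad pair. If the exposed sets have mass at least $\epsilon/2$, the algorithm rejects with probability at least $(1-e^{-2})^2>2/3$.

Suppose instead that their mass is below $\epsilon/2$. Let $V$ be the family of unexposed sets in the support, and put
$$L=\{a\in V:|a|<n/3\},\qquad U=\{b\in V:|b|>2n/3\}.$$
By step 1, every pair in $V$ outside $L\times U$ is sound. Every pair in $L\times U$ is probed from one of its endpoints, so none is bad.

Apply Lemma 2 with $r=n/3$ and $w=\epsilon/4\ge2e^{-n/72}$. It shows that the pairs in $L\times U$ have a cover $Z$ with $q(Z)<\epsilon/2$. Lemma 1, applied to $V\setminus Z$, now contradicts the assumption that $q$ is $\epsilon$-far. ∎

### 5.2 Extension to larger sample budgets

With more samples, we can wait until both endpoints of a bad pair are drawn. For pairs at distance at least $r$, property 3 of Lemma 2 shows that $\tilde O(2^{(n-r)/2})$ samples suffice. Shorter pairs can be searched with about $\binom{(n+r)/2}{r}$ queries. The two costs balance near $r=0.128n$. Appendix C gives the algorithm and proves the upper bound in Theorem 3.

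## 6 Lower bound

Fix $\gamma>0$ and an integer $k$ with $n/4\le k\le(1/2-\gamma)n$. Put
$$K=\binom nk,\qquad D=\binom{n-k}{k},\qquad P=D/K.$$

**Theorem 5.** *Let $n$ be sufficiently large in terms of $\gamma$, and let $5\sqrt P\le\epsilon\le1/4$. Every $\epsilon$-tester uses more than $\frac1{20}\sqrt{K/D}$ samples or more than $D/(1000\epsilon)$ queries.*

**A random system of links.** A *link* is a pair $(a,b)$ with $|a|=k$ and $|b|=n-k$. We call $a$ its low endpoint and $b$ its high endpoint. The links form a $D$-regular bipartite graph with $K$ vertices on each side. Write $\Gamma(x)$ for the neighborhood of $x$ in this graph.

Two vertices $x,x'$ on the same side are *near* if $|x\setminus x'|<\sqrt n$. The number $\Delta$ of vertices near a given vertex is $2^{o(n)}$, whereas $D=2^{\Omega(n)}$. Two links *conflict* if an endpoint of one is near or adjacent to an endpoint of the other. A uniform link conflicts with a given link with probability at most $2P+2\Delta/K\le4P$.

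Set $M=\lfloor\epsilon/(8P)\rfloor$ and $s=\lceil3\epsilon M/2\rceil$. The assumptions on $\epsilon$ give
$$MP\le\frac1{32},\qquad M-1\ge\frac{\epsilon}{10P},\qquad s\le2\epsilon M\le \frac M2. \tag{2}$$
A *system* is a sequence of $M$ pairwise nonconflicting links. Systems exist by greedy choice. We draw one uniformly at random.

**The two ensembles.** Independently of the system, we select endpoints in one of two ways.

- **Yes.** Select one uniformly random endpoint from each link.
- **No.** Choose two disjoint groups of $s$ links uniformly at random. Select both endpoints of each link in the first group, and call these links *double*. Select no endpoint in the second group. Select one uniformly random endpoint from each remaining link.

In both cases, $q$ is uniform on the $M$ selected sets.

**Lemma 3.** *Every Yes distribution is log-submodular. Every No distribution is $\epsilon$-far from all log-submodular distributions.*

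*Proof.* A Yes distribution is supported on an antichain, so the right side of (1) vanishes unless $x=y$.

Let $q$ be a No distribution, and let $p$ be log-submodular. For each double link $(a_i,b_i)$, put $u_i=\min(p(a_i),p(b_i))$, and let $u=\sum_iu_i$. By (1) and the AM–GM inequality, each split of this link has $p(x)+p(y)\ge2u_i$. Therefore
$$p([a_i,b_i])\ge2^{n-2k}u_i\ge8u_i.$$
The intervals of distinct links are disjoint, since a common point would give $a_i\subseteq b_j$. So the intervals of the double links have total $q$-mass $2s/M$. Compare $p$ and $q$ first on the endpoints attaining the $u_i$, and then on the union of these intervals. This gives
$$\ell_1(p,q)\ge\max\left\{\frac sM-u,\ 8u-\frac{2s}M\right\}\ge\frac{2s}{3M}\ge\epsilon.\qquad∎$$

**Lemma 4.** *If an algorithm uses $m\le1/(20\sqrt P)$ samples and $Q\le D/(1000\epsilon)$ queries, its acceptance probabilities on the two ensembles differ by at most $0.31$.*

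The proof is in Appendix B. It shows that the partner of a sample is spread over at least $D/2$ candidates, that the partner is selected with probability $O(\epsilon)$, and that one query is a candidate for only constantly many samples. Lemmas 3 and 4 together prove Theorem 5.

*Proof of Theorem 2 and the lower bound in Theorem 3.* Take $k=\lfloor\alpha^*n\rfloor$ in Theorem 5. Then $D=\Theta(\phi^n/\sqrt n)$ and $\sqrt{K/D}=N^{0.0781\ldots+o(1)}$, which gives Theorem 2. For $k=\lfloor0.459n\rfloor$, both thresholds in Theorem 5 exceed $N^{0.331}$. ∎

Letting $k/n$ approach $1/2$ shows that, for fixed $\epsilon$, a tester with $N^{o(1)}$ queries needs at least $N^{1/2-o(1)}$ samples. Thus the exponent in the sample lower bound of [5] survives any subexponential number of queries. Theorem 4 follows from Lemma 4 by a reduction, given in Appendix D.

## 7 Discussion

For DPPs, an evaluation oracle does remove the exponential cost. The coupling and perturbation estimates of [5] give a net of size $\exp(O(n^2\log(n/\epsilon)))$ in $\ell_1$-distance. One can select a hypothesis from this net and then apply the tolerant identity test of [3], using $\mathrm{poly}(n/\epsilon)$ calls in all. The two classes share the sample lower bound of [5], but our results separate them exponentially under dual access.

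The query complexity is now determined up to constants in the range of Theorems 1 and 2. We have not determined the exponent of the total cost, which lies between $0.331$ and $0.436$. The optimal exponent under the promise of full support also remains open.

## Appendix A: Distant Pairs and Entropy

In this section we prove Lemma 2. We write $H$ for Shannon entropy in nats.

**Lemma 5.** *Let $(A,B)$ have law $\pi(a,b)=f(a)g(b)\mathbf 1\{a\subseteq b\}$, with $f,g\ge0$. Let $X$ be uniform in $[A,B]$, and put $d=\mathbb E|B\setminus A|$. Then*
$$2H(X)-H(A)-H(B)\ge\frac{d^2}{2n}.$$

*Proof.* By continuity we may assume that $f,g>0$ everywhere. For $t\in[0,1]$, define
$$f_t(x)=\sum_{a\subseteq x}t^{|x\setminus a|}f(a),\qquad g_t(x)=\sum_{b\supseteq x}(1-t)^{|b\setminus x|}g(b),\qquad \rho_t=f_tg_t.$$
Then $\rho_t$ is the law of the set obtained from $A$ by adding each element of $B\setminus A$ independently with probability $t$. Write $\mathbb E_t$ for expectation under $\rho_t$, and $x\pm i$ for adding or removing the element $i$. We have
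$$\partial_tf_t(x)=\sum_{i\in x}f_t(x-i),\qquad \partial_tg_t(x)=-\sum_{i\notin x}g_t(x+i).$$

Put $\lambda_i(x)=g_t(x+i)/g_t(x)$ for $i\notin x$, and $\lambda_i(x)=0$ for $i\in x$. For a differentiable family of functions $u=u_t$, the two identities give $\frac{d}{dt}\mathbb E_tu=\mathbb E_t\mathcal Au$, where
$$\mathcal Au(x)=\partial_tu(x)+\sum_j\lambda_j(x)\big(u(x+j)-u(x)\big).$$
Taking $u(x)=|x|$ shows that $\sum_i\mathbb E_t\lambda_i=d$.

For $i\notin x$, the quotient rule gives
$$\partial_t\lambda_i(x)=-\sum_j\lambda_j(x)\lambda_i(x+j)+\lambda_i(x)\sum_j\lambda_j(x).$$
Thus $\mathcal A\lambda_i=0$. Let $\chi(z)=z\ln z-z$, with $\chi(0)=0$. For $i\notin x$ it follows that
$$\mathcal A\chi(\lambda_i)(x)=\sum_j\lambda_j(x)\Big[\chi(\lambda_i(x+j))-\chi(\lambda_i(x))-\chi'(\lambda_i(x))\big(\lambda_i(x+j)-\lambda_i(x)\big)\Big].$$
Every bracket is nonnegative by convexity, and the term $j=i$ equals $\lambda_i(x)^2$. Hence $\mathcal A\chi(\lambda_i)\ge\lambda_i^2$. This also holds when $i\in x$, where both sides vanish.

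A direct calculation gives $\mathcal A\ln g_t=\sum_i\chi(\lambda_i)$. By Cauchy–Schwarz,
$$\frac{d^2}{dt^2}\mathbb E_t\ln g_t\ge\sum_i\mathbb E_t\lambda_i^2\ge\frac{d^2}{n}.$$
Complementing all sets and reversing time gives the same bound for $\mathbb E_t\ln f_t$. So $-H(\rho_t)=\mathbb E_t\ln f_t+\mathbb E_t\ln g_t$ has second derivative at least $2d^2/n$. Comparing $t=0,\frac12,1$ proves the lemma. ∎

*Proof of Lemma 2.* Since $L\cup U$ is a cover, $w\le1/2$.

**Constructing a coupling.** Minimize
$$\sum_{a\in L,\ b\in U,\ a\subset b}f(a)g(b)-\sum_{a\in L}q(a)\ln f(a)-\sum_{b\in U}q(b)\ln g(b)$$
over $f\in(0,1]^L$ and $g\in(0,1]^U$. All terms are nonnegative, and the objective diverges when a coordinate tends to zero. The minimum is therefore attained. At a minimizer,
$$f(a)\sum_{b\supset a}g(b)\le q(a),$$
with equality if $f(a)<1$. The analogous statement holds for each $b$.

Every pair has $f(a)g(b)\le q(a)<1$. So the sets with $f<1$ or $g<1$ form a cover. Its mass is at most $2W$, where $W=\sum_{a\subset b}f(a)g(b)$. Hence $W\ge w$. The distribution
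$$\pi(a,b)=f(a)g(b)\mathbf 1\{a\subset b\}/W$$
on $L\times U$ therefore has marginals $\mu,\nu\le q/w$.

**Many pairs are bad.** Draw $(A,B)\sim\pi$ and then a uniform split $(X,Y)$. Let $\rho$ be the common law of $X$ and $Y$, and let $v$ be the probability that the split violates (1). Put $\tilde q=q+1/N$, which has total mass $2$. If the split satisfies (1), then
$$\mu(A)\nu(B)\le\tilde q(X)\tilde q(Y)/w^2.$$
Otherwise the same bound holds with an extra factor $N^2$. Lemma 5 and Jensen's inequality give
$$\frac{r^2}{2n}\le\mathbb E\ln\frac{\mu(A)\nu(B)}{\rho(X)\rho(Y)}\le2\ln\frac2w+2vn\ln2.$$
Since $\ln(2/w)\le r^2/(8n)$, we obtain $v\ge r^2/(8n^2\ln2)>0.0028$. Thus $\pi$ gives the bad pairs mass at least $v-10^{-3}>0.0018$.

**Bounding the density.** Write $p$ for the marginal and conditional laws of $(A,X,B)$. On $a\subseteq x\subseteq b$, their joint law is proportional to
$$f(a)2^{-|x\setminus a|}\cdot g(b)2^{-|b\setminus x|}.$$
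So $A$ and $B$ are independent given $X$. Also $p(x\mid a,b)=2^{-|b\setminus a|}$. Consequently,
$$\frac{\pi(A,B)}{\mu(A)\nu(B)}=\frac{p(A\mid B)}{p(A\mid X,B)}\cdot\frac{p(X\mid A)}{p(X\mid A,B)}\cdot\frac{2^{-n}}{p(X)}\cdot2^{\,n-|B\setminus A|}.$$
Each of the three fractions on the right has expectation at most $1$. By Markov's inequality, the left side is at most $6000^3\,2^{n-r}$, except with probability $0.0005$. Let $\pi'$ be the restriction of $\pi$ to the bad pairs that satisfy this bound. It has all three properties. ∎

## Appendix B: Indistinguishability of the Two Ensembles

In this section we prove Lemma 4. Let $\ell_1,\dots,\ell_M$ be the random system. Given all other links, $\ell_i$ is uniform on a family containing at least a $1-4MP\ge1/2$ fraction of all links. Averaging gives the following property.

> **(D)** Given any collection of other links, the law of $\ell_i$ is pointwise at most twice the uniform law. In particular, the joint law of any $t$ links is at most $2^t$ times the uniform product law.

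Call an endpoint $x$ of $\ell_i$ *free* if at least $D/2$ of the links at $x$ conflict with no $\ell_j$, $j\ne i$.

**Lemma 6.** *With probability $1-o(1)$, every endpoint in the system is free.*

*Proof.* Fix a vertex $x$. For a link $\ell$, let $x'$ be its endpoint on the side of $x$, and let $y'$ be its other endpoint. Set $\beta_x(\ell)=0$ if $x'$ is near $x$. Otherwise, let $\beta_x(\ell)$ be the fraction of $y\in\Gamma(x)$ that are adjacent to $x'$ or near $y'$.

If $x$ and $x'$ are not near, then
$$\frac{|\Gamma(x)\cap\Gamma(x')|}{D}\le\left(\frac{n-2k}{n-k}\right)^{\sqrt n}\le(2/3)^{\sqrt n}.$$
Hence $\beta_x\le(2/3)^{\sqrt n}+\Delta/D\le1/(4n)$. For a uniform link, $\mathbb E\beta_x\le P+\Delta/K\le2P$.

We have $e^{4n\beta_x}\le1+8n\beta_x$. Expanding the product over $j$ and applying (D) gives
$$\mathbb E\exp\Big(4n\sum_j\beta_x(\ell_j)\Big)\le(1+32nP)^M\le e^n.$$
So $\sum_j\beta_x(\ell_j)\ge1/2$ with probability at most $e^{-n}$. With probability at least $1-(2/e)^n$, this happens for no vertex $x$.

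Now let $x$ be an endpoint of $\ell_i$. It is neither near nor adjacent to an endpoint of another link in the system. A link joining $x$ to $y$ can therefore conflict with $\ell_j$ only through $y$. The fraction of links at $x$ that conflict with some $\ell_j$, $j\neq i$, is at most $\sum_j\beta_x(\ell_j)<1/2$. ∎

*Proof of Lemma 4.* Fix the algorithm's random bits, and draw all $m$ samples in advance.

**The samples.** The *label* of a sample records the index of its link and whether it is low or high. Let $\Lambda$ be the sequence of labels. The selection and $\Lambda$ are jointly independent of the system. A *clash* occurs if both labels of some link appear in $\Lambda$.

The pattern of equalities in $\Lambda$ has the same law in both ensembles, because both supports have size $M$. The Yes ensemble has no clashes. In the No ensemble, given any pattern, (2) bounds the clash probability by
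$$\binom m2\frac{2s}{M(M-1)}\le20m^2P\le\frac1{20}.$$

Both selection rules are invariant under permuting link indices and under swapping the two labels of any link. These symmetries act transitively on the clash-free sequences with a given pattern. Given the pattern and no clash, $\Lambda$ is therefore uniform on these sequences in both ensembles. It follows that the two laws of the samples are within distance $1/20$.

The same symmetry shows that, in the No ensemble, for every clash-free $\Lambda$ and every link $i$ appearing in it,
$$\Pr[i\text{ is double}\mid\Lambda]\le\frac{2s/M}{19/20}\le5\epsilon. \tag{3}$$

**The default run.** Run the algorithm with the answer $1/M$ on sampled sets and $0$ elsewhere, allowing at most $Q$ queries. Its output and its query set $\mathcal Q$ are functions of the samples. The true run agrees with this run unless $\mathcal Q$ contains an unsampled member of the support. We bound the probability of that event, conditional on a clash-free $\Lambda$.

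If link $i$ is unsampled, then $\mathcal Q$ is determined by the other links. By (D), the probability that $\mathcal Q$ contains an endpoint of any unsampled link is at most
$$\frac{2MQ}{K}\le\frac{\epsilon Q}{4D}\le\frac1{4000}. \tag{4}$$
This is the only possible disagreement in the Yes ensemble.

**The partners.** For a sampled link $i$, let $x_i$ be its sampled endpoint and $y_i$ its other endpoint. Let $\mathcal E$ be the event that no vertex is adjacent to more than $20$ of the $x_i$. Since $P\le(1-k/n)^k\le2^{-n/10}$, property (D) gives
$$\Pr[\mathcal E^c]\le2^n(2mP)^{21}\le2^nP^{21/2}=o(1).$$

Condition on $x_i$ and on all links other than $\ell_i$. This determines $\mathcal Q$, the event $\mathcal E$, and whether $x_i$ is free. If $x_i$ is free, then $y_i$ is uniform on at least $D/2$ members of $\Gamma(x_i)$. Therefore
$$\sum_i\Pr[y_i\in\mathcal Q,\ \mathcal E,\ x_i\text{ free}]\le\frac2D\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_i|\mathcal Q\cap\Gamma(x_i)|\Big]\le\frac{40Q}{D}.$$
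Given $\Lambda$, the selection is independent of the system. By (3) and Lemma 6, $\mathcal Q$ contains a selected partner with probability at most
$$200\epsilon Q/D+o(1)\le1/5+o(1).$$

We add the distance between the sample laws, the clash probability, the bound (4) for each ensemble, and this last bound. The acceptance probabilities differ by at most
$$\frac1{20}+\frac1{20}+\frac2{4000}+\frac15+o(1)\le0.31.\qquad∎$$

## Appendix C: A Tester with $\tilde O(N^{0.436})$ Oracle Calls

In this section we prove the upper bound in Theorem 3. Set
$$r=\lceil0.128n\rceil,\qquad J=\lceil(n-r)/2\rceil,\qquad w=\epsilon/(4n^2).$$
Call a pair *long* if $|b\setminus a|\ge r$, and *short* otherwise. Let $C$ be a sufficiently large constant. The tester has three stages, and it accepts if none of them rejects.

**Stage 1: short pairs.** Draw $\lceil20/\epsilon\rceil$ samples. For each sample $x$ with $|x|\ge(n-r)/2$, check that every short pair $(x,b)$ is sound. For each with $|x|\le(n+r)/2$, check every short pair $(a,x)$. Reject if a check fails.

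Every short pair would be checked from at least one of its endpoints. The number of queries per sample is at most
$$2\sum_{j<r}\binom{\lfloor(n+r)/2\rfloor}{j}=N^{\kappa(0.436)+o(1)},$$
and $\kappa(0.436)<0.4358$.

**Stage 2: peeling.** Start with $V_0=2^{[n]}$. Let $d_j(x)$ be the mass of the sets in $V_j$ that form a long pair with $x$, in either order. For $j=0,\dots,J-1$, estimate all the $d_j(x)$ from one fresh batch of $Cn2^j$ samples. Obtain $V_{j+1}$ by deleting from $V_j$ the sets whose estimate exceeds $3\cdot2^{-j-3}$.

By Chernoff and union bounds, with probability $1-o(1)$, every deleted set has $d_j\ge2^{-j-2}$ and every retained set has $d_j\le2^{-j-1}$. We assume this event from now on. It implies
$$d_j(x)\le2^{-j}\qquad(x\in V_j,\ 0\le j\le J). \tag{5}$$
Next, estimate $q(V_J)$ to within $\epsilon/16$, with confidence $0.99$, from $O(1/\epsilon^2)$ fresh samples. Reject if the estimate is below $1-\epsilon/8$.

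**Stage 3: long pairs.** Draw fresh samples $a_1,\dots,a_m$ and $b_1,\dots,b_m$, where $m=\lceil C2^J/w\rceil$. List the indices $(i,j)$ for which $(a_i,b_j)$ is a long pair within $V_J$. If the list has at most $100m^22^{-J}$ entries, probe each of them, and reject on finding a violation.

By (5) and Markov's inequality, the list is this short with probability at least $0.99$. The three stages together use $\tilde O(2^J)=\tilde O(N^{0.436})$ oracle calls.

**Completeness.** Let $q$ be log-submodular. Only stage 2 can reject. There are no bad pairs, so we may apply Lemma 2 to every two levels at distance at least $r$, with $2e^{-r^2/(8n)}$ in place of $w$. This shows that the long pairs in the support have a cover $Z$ of mass $2^{-\Omega(n)}$. By (5),
$$\sum_{x\in V_j}q(x)d_j(x)\le2q(Z)2^{-j}.$$
Each round therefore deletes mass at most $8q(Z)$. Thus $q(V_J)=1-o(1)$, and the tester accepts with probability at least $0.99-o(1)$.

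**Soundness.** Let $q$ be $\epsilon$-far, and let $E$ be the family of sets at which stage 1 rejects. If $q(E)\ge\epsilon/4$ or $q(V_J)<1-\epsilon/4$, one of the first two stages rejects with probability at least $0.99$.

Otherwise, $V=(\operatorname{supp}(q)\cap V_J)\setminus E$ has mass greater than $1-\epsilon/2$, and all its short pairs are sound. By Lemma 1, every cover of its long pairs has mass at least $\epsilon/2$. So for some two levels at distance at least $r$, every cover of the pairs of $V$ between them has mass at least $\epsilon/(2n^2)=2w$.

Take $\pi'$ from Lemma 2, and define
$$u(a,b)=\frac{\pi'(a,b)}{q(a)q(b)},\qquad T=\frac1{m^2}\sum_{i,j}u(a_i,b_j).$$
Then $10^{-3}\le\mathbb ET\le1$. The conditional expectation of $u$ given either argument is at most $1/w$, and $u\le C_02^{n-r}/w^2$. Terms that share no sample are independent, so
$$\operatorname{Var}T\le\frac2{mw}+\frac{C_02^{n-r}}{m^2w^2}\le\frac2C+\frac{C_0}{C^2}.$$
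For large $C$, Chebyshev's inequality gives $T>0$ with probability at least $0.99$. In that case the list contains a bad pair. Stage 3 therefore rejects with probability at least $0.98(1-e^{-2})>0.8$. ∎

## Appendix D: Lower Bound for Distributions with Full Support

In this section we prove Theorem 4. Use the ensembles of Section 6 with $k=\lfloor0.39n\rfloor$ and distance parameter $1/4$. Then $M\ge N^{0.38}$. Let $S$ be the support of $q$.

**Filling in the zeros.** Define a family $F$ as follows. A set with $|x|\le n/2$ belongs to $F$ if it contains a low member of $S$. A set with $|x|>n/2$ belongs to $F$ if it is contained in no high member of $S$. Put
$$\psi(x)=\begin{cases}0,&x\in S,\\ 2^{|x|},&x\in F\setminus S,\\ 2^{n-|x|},&x\in F^c\setminus S.\end{cases}$$
Let $\eta=N^{-2}$, and choose $z\in S$ uniformly at random. Set $q'(x)=\eta^{\psi(x)}/M$ for $x\ne z$, and give $z$ the remaining mass. Then $q'(z)=(1-\tau)/M$ for some $\tau\le1/N$.

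Thus $q'$ has full support and $\ell_1(q,q')\le1/N$. In the No case, $q'$ is $1/5$-far from all log-submodular distributions.

**The Yes case.** Since $S$ is an antichain, $F$ is closed upward. The low members of $S$ are minimal in $F$, and the high members are maximal in $F^c$. Hence $F\setminus S$ is closed upward and $F^c\setminus S$ is closed downward.

For any upward closed family $G$, the function $2^{|x|}\mathbf 1_G(x)$ is supermodular. Indeed, if $x,y$ are incomparable and one of them lies in $G$, then $x\cup y\in G$ and $2^{|x\cup y|}\ge2^{|x|}+2^{|y|}$. This fact and its complemented version show that $\psi$ is supermodular. So $\eta^\psi/M$ satisfies (1).

Lowering the value at $z$ can only break an inequality whose left side involves $z$ and an incomparable set $y$. For such a $y$, we have $z\cup y\in F\setminus S$ and $z\cap y\in F^c\setminus S$. Therefore
$$\psi(z\cup y)+\psi(z\cap y)\ge2^{|y|+1}+2^{n-|y|+1}\ge\psi(z)+\psi(y)+1.$$
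This inequality had a slack factor of at least $1/\eta$, which absorbs the factor $1-\tau$. Hence $q'$ is log-submodular.

**The reduction.** Suppose that a tester for distributions with full support makes $T\le N^{0.19}$ oracle calls. We simulate it with access to $q$. We give it samples from $q$, and we answer a query $x$ with $\eta^{\psi(x)}/M$.

To compute $\psi(x)$, we query $q$ on the $k$-subsets of $x$ if $|x|\le n/2$, and on its supersets of size $n-k$ otherwise. This takes at most
$$\binom{\lfloor n/2\rfloor}{k}\le N^{0.381}$$
queries.

Given $S$, the simulated run is independent of $z$, so it queries $z$ with probability at most $T/M$. Its samples can be coupled with samples from $q'$, except with probability $T/N$. The simulation therefore distinguishes the two ensembles with advantage at least $1/3-o(1)$.

It uses at most $N^{0.19}$ samples and $N^{0.571}$ queries. By the table in Section 3, both are within the limits of Lemma 4, which is a contradiction. ∎
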